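# AN ACCELERATED RELAXATION ALGORITHM FOR CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic method for separable convex network flow problems is presented in which every node works only with its incident arcs and sends one short number to its neighbors per round. The costs may be any closed convex functions with finite conjugates. Local computation is assumed exact, and the nodes must know bounds on the size of the network, on the range $U$ of the flows, and on the marginal costs $\epsilon_0$ of some feasible flow. On $n$ nodes, the method attains $\epsilon$-complementary slackness on every arc, with total surplus at most $\delta$, in a number of rounds that is $n$ times a polynomial in $\log n$, $\log(\epsilon_0/\epsilon)$ and $\log(U/\delta)$. The $\epsilon$-relaxation method can need order $n^2$ rounds for this task, and every method needs order $n$ in the worst case. For linear or convex piecewise linear problems with polynomially bounded integer data, an exact optimum is found in $O(n\log^4 n)$ rounds.

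**1. Introduction.** Let $\mathcal G(\mathcal N,\mathcal A)$ be a connected directed graph with $n\ge2$ nodes and $m$ arcs, without loops or parallel arcs. This paper is concerned with the problem

$$\text{minimize}\quad f(x):=\sum_{e\in\mathcal A}f_e(x_e)\qquad\text{subject to}\quad s(x)=0, \tag{1}$$

where

$$s_i(x):=b_i-\sum_{(i,j)\in\mathcal A}x_{ij}+\sum_{(j,i)\in\mathcal A}x_{ji}$$

is the surplus of node $i$. A price vector $\pi$ gives the arc $e=(i,j)$ the tension $t_e(\pi):=\pi_i-\pi_j$.

ASSUMPTION 1.1. *Every $f_e$ is closed, proper and convex, and its conjugate $g_e(t):=\sup_x\{tx-f_e(x)\}$ is finite for all $t$.*

The one-sided derivatives of $g_e$ are then finite and satisfy

$$g_e^-(t)\le g_e^+(t)\le g_e^-(t')\qquad\text{for } t<t'. \tag{2}$$

Moreover, $t\in\partial f_e(x_e)$ exactly when $g_e^-(t)\le x_e\le g_e^+(t)$ (Rockafellar 1970, Sections 23–24). The $\epsilon$-complementary slackness condition ($\epsilon$-CS) on arc $e$ asks that $f_e$ have a subgradient at $x_e$ within $\epsilon$ of $t_e(\pi)$. Equivalently,

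$$g_e^-(t_e(\pi)-\epsilon)\le x_e\le g_e^+(t_e(\pi)+\epsilon). \tag{3}$$

The case $\epsilon=0$ is complementary slackness (CS), which certifies that a feasible flow is optimal.

ASSUMPTION 1.2. *A number $\epsilon_0>0$ is known such that some feasible flow satisfies $\epsilon_0$-CS with the zero price vector.*

That flow itself need not be known. We fix an integer $\ell\le n-1$ such that no simple path has more than $\ell$ arcs, directions being ignored. We also fix $U>0$ with

$$g_e^+(5\ell\epsilon_0)-g_e^-(-5\ell\epsilon_0)\le U\qquad\text{for all } e\in\mathcal A. \tag{4}$$

For a feasible problem with finite capacities and Lipschitz costs, one may take $\ell=n-1$, any bound on the absolute slopes for $\epsilon_0$, and any bound on the lengths of the capacity intervals for $U$.

Relaxation methods are local, and we measure their parallel time in *rounds*. Node $i$ knows $b_i$, the costs of its incident arcs, and the common parameters of the method. In one round every node computes and then sends a message to each adjacent node. Local computation, including the solution of monotone equations in one variable, is exact and is not charged.

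De Leone, Meyer & Zakarian (1995) divide $\mathcal A$ into sets $\mathcal A_0$ and $\mathcal A_1$, with strictly convex costs on $\mathcal A_1$. Their Theorem 3.4 states that an $\epsilon$-relaxation method maintaining CS on $\mathcal A_1$ converges to a feasible $\epsilon$-CS pair, finitely if $\mathcal A_1=\emptyset$. It gives no rate. Their hypotheses include Assumption 1.1 and imply that $\epsilon_0$ exists.

For $\mathcal A_1=\emptyset$, Bertsekas, Polymenakos & Tseng (1997) obtain $O(n^3)$ operations, in $O(n^2)$ sweeps, for each halving of $\epsilon$. The parallel cost scaling bounds for linear problems are also at least quadratic in $n$ (Bertsekas & Eckstein 1988, Goldberg & Tarjan 1990). For linear costs and polynomially bounded integer data, the best general bound with short messages known to us is that of de Vos (2023). His randomized interior point method takes $n^{1/2+o(1)}(\sqrt n+D)$ rounds on a network of diameter $D$, which is $n^{3/2+o(1)}$ in the worst case.

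Under Assumptions 1.1 and 1.2, we obtain $\epsilon$-CS and $\|s(x)\|_1\le\delta$ in

$$O(\ell PK^2\log n)\ \text{ rounds},\qquad P:=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\quad K:=\Big\lceil\log_2\frac{128\,\ell mUP}{\delta}\Big\rceil, \tag{5}$$

for any $0<\epsilon<\epsilon_0$ and $0<\delta\le U$. No smoothness or curvature constant appears. Exact CS can also be imposed on $\mathcal A_1$, and the conditioning of those arcs then enters only through a logarithm. Unlike the bound for $\epsilon$-relaxation, (5) depends on $U$ and permits a small surplus. We remove that surplus only for a class of problems with integer supplies and capacities.

Section 2 describes the algorithm and Section 3 proves (5). Section 4 treats linear and quadratic costs and exact feasibility. Section 5 contains lower bounds and a comparison with other methods, and Section 6 deals with asynchronous execution.

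**2. The basic algorithm.** We first explain the ideas and their origins, and then list the steps.

The algorithm has $P$ *phases*, each of which halves the current tolerance $\tau$ and moves every price by at most $R=2\ell\tau$. A phase has $K$ *stages*. A stage approximately solves the problem with an extra charge $\theta$ on every unit of flow change, using $T$ rounds.

The error of a stage is roughly $R/T$ times the total flow change, and that change can be $\ell$ times the surplus. Restoring $\tau$-CS after each stage would therefore suggest taking $T$ of order $\ell^2$. We restore it only at the end of the phase. Meanwhile $\theta$ is raised slightly at every stage. This forces the bound on the flow change, and with it the error, to halve, although $T$ exceeds $\ell$ only by logarithmic factors.

**Step 3** is a form of the area-convex method of Sherman (2017a), which pairs an entropy with a quadratic weighted by the entropy's variables. That method was applied to transportation problems by Jambulapati, Sidford & Tian (2019), and its inner iteration was removed by Jambulapati & Tian (2023). The price extrapolation is that of Chambolle & Pock (2011). Repeated solution of residual problems appears in (Sherman 2017b), and first order methods are combined with proximity bounds in (Cole, Hertrich, Tao & Végh 2024). What is added here is a fully local iteration for arbitrary convex costs (Lemma 3.1), and the rising charge that turns its aggregate guarantee into a condition on every arc (Lemmas 3.2 and 3.3).

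Let $P$ and $K$ be as in (5), and put

$$\alpha:=256,\qquad T:=\lceil 56\,\alpha\,\ell K\ln(4m)\rceil,\qquad H(u,v):=u\ln(u/v)-u+v,$$

with $H(0,v)=v$. Let $Y$ be the set of multiples of $1/T$ in $[-1,1]$.

### Algorithm 1

**Step 0** [Initialization] Set $\pi=0$ and $\tau=\epsilon_0$.

**Step 1** [Begin a phase] Halve $\tau$. Set $x_e=g_e^-(t_e(\pi))$ on every arc, and

$$R=2\ell\tau,\qquad \kappa=\frac{\tau}{28K},\qquad \theta=10\kappa,\qquad V=\frac{mUR}{4\kappa}.$$

**Step 2** [Begin a stage] Set $c=x$. For each arc $e=(i,j)$ form a residual arc $e^+$ from $i$ to $j$ and a residual arc $e^-$ from $j$ to $i$, with costs

$$h_{e^\pm}(w):=\frac{f_e(c_e\pm w)-f_e(c_e)\mp t_e(\pi)w+\theta w}{R},\qquad w\ge0.$$

Omit a residual arc, and regard its flow as zero, if its cost is infinite for all $w>0$. Write $x(w)_e:=c_e+w_{e^+}-w_{e^-}$. Set $w_a^0=V/(2m)$ on every remaining residual arc, and $Q_i^0=y_i^0=y_i^{-1}=0$ at every node.

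**Step 3** [Adjust flows and trial prices] Write $q_i^k:=\frac12\big((y_i^k)^2-(y_i^{k-1})^2\big)$. For $k=1,\dots,T$, first compute on every residual arc $a$, from $i$ to $j$,

$$p_a^k:=(2y_j^{k-1}-y_j^{k-2})-(2y_i^{k-1}-y_i^{k-2})+q_i^{k-1}+q_j^{k-1},$$

$$w_a^k:=\arg\min_{w\ge0}\big\{h_a(w)+p_a^kw+\alpha H(w,w_a^{k-1})\big\}.$$

Then at every node $i$ set $Q_i^k:=Q_i^{k-1}+s_i(x(w^k))$. Let $M_i^k$ be the sum of $w_a^k$ over the residual arcs entering or leaving $i$. Choose

$$y_i^k\in\arg\max_{y\in Y}\big\{Q_i^ky-\tfrac12M_i^ky^2\big\}$$

and send it to the adjacent nodes.

**Step 4** [End the stage] Let $\bar w$ and $\bar y$ be the averages of $w^k$ and $y^k$ over $k=1,\dots,T$. Set

$$x\leftarrow x(\bar w),\qquad V\leftarrow V/2,\qquad \theta\leftarrow\theta+14\kappa.$$

If this phase has had fewer than $K$ stages, go to Step 2.

**Step 5** [Restore $\tau$-CS] Set $\pi\leftarrow\pi+R\bar y$. Project each $x_e$ onto $[g_e^-(t_e(\pi)-\tau),\,g_e^+(t_e(\pi)+\tau)]$. Then set the remaining surplus aside: $b\leftarrow b-s(x)$. If there have been fewer than $P$ phases, go to Step 1. Otherwise STOP.

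We check that **Step 3** is well defined. The function minimized on arc $a$ is closed, strictly convex and coercive, so it has a unique minimizer. This minimizer is positive, because $h_a(w)$ is at most a constant multiple of $w$ near $0$, while $H(\cdot,w_a^{k-1})$ has slope $-\infty$ there. The flow $x(\bar w)_e$ lies between the points $c_e-\bar w_{e^-}$ and $c_e+\bar w_{e^+}$ of $\operatorname{dom}f_e$. Hence every stage starts with $f(c)$ finite.

Only the numbers $y_i^k$ are communicated. From them, both ends of an arc can compute all quantities belonging to that arc, as well as each other's prices. Each value of $k$ therefore takes one round, with messages of $\lceil\log_2(2T+1)\rceil$ bits.

**3. Convergence analysis.** In the three lemmas below a phase is fixed, and $\pi$ and $b$ have the values with which it begins. Define

$$L(z,\pi'):=f(z)+\pi'\cdot s(z),\qquad F(z):=L(z,\pi)+R\|s(z)\|_1.$$

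Then $L(z,\pi')\le F(z)$ whenever $\|\pi'-\pi\|_\infty\le R$. For a given stage, $c$, $\theta$ and $V$ denote the values used in **Step 2**, and

$$\bar x:=x(\bar w),\qquad \bar\pi:=\pi+R\bar y,\qquad W:=\|\bar w\|_1\ge\|\bar x-c\|_1.$$

LEMMA 3.1. *For every $z\in\operatorname{dom}f$ with $\|z-c\|_1\le2V$,*

$$F(\bar x)+\theta W\le L(z,\bar\pi)+\theta\|z-c\|_1+\kappa\big(\|z-c\|_1+V+W\big). \tag{6}$$

*Proof.* Let $B$ be the incidence matrix of the residual arcs, with $+1$ at tails and $-1$ at heads, and let $|B|$ be its entrywise absolute value. Then $\sigma(w):=s(x(w))=s(c)-Bw$ and $M^k=|B|w^k$. We use the latter formula for $k=0$ as well. On vectors, $h$ and $H$ denote sums over the residual arcs.

Put $u_{e^\pm}:=\max\{\pm(z_e-c_e),0\}$. This vanishes on omitted arcs, $x(u)=z$, and $\|u\|_1=\|z-c\|_1$. Set $w^{T+1}:=u$ and $\Delta^k:=y^k-y^{k-1}$, and let

$$\mathcal H:=\sum_{k=1}^{T+1}H(w^k,w^{k-1}),\qquad \mathcal E:=\frac14\sum_{k=1}^{T}\sum_{i\in\mathcal N}M_i^{k-1}(\Delta_i^k)^2.$$

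Below, $\sum_k$ runs over $k=1,\dots,T$.

We begin with the nodes. Let $y$ maximize $\psi(y)=Qy-\frac12My^2$ on $Y$, where $M\ge0$, and let $y+\Delta\in Y$. Comparing $y$ with the next point of $Y$ in the direction of $\Delta$ gives $\psi'(y)\Delta\le M|\Delta|/(2T)$. Thus

$$\psi(y+\Delta)-\psi(y)\le\tfrac12M\big(|\Delta|/T-\Delta^2\big)\le\tfrac14M\big(T^{-2}-\Delta^2\big).$$

Apply this to $y_i^{k-1}$, which is a maximizer also for $k=1$:

$$Q_i^{k-1}\Delta_i^k\le M_i^{k-1}q_i^k+\tfrac14M_i^{k-1}\big(T^{-2}-(\Delta_i^k)^2\big).$$

We have $Q^k\cdot y^k-Q^{k-1}\cdot y^{k-1}=y^k\cdot\sigma(w^k)+Q^{k-1}\cdot\Delta^k$ and $\sum_k\|M^{k-1}\|_1\le2(V+TW)$. Summation therefore yields

$$Q^T\cdot y^T+\mathcal E\le\sum_k\big(y^k\cdot\sigma(w^k)+q^k\cdot|B|w^{k-1}\big)+\tfrac12(V+W). \tag{7}$$

Next consider the arcs. The number $-p_a^k-\alpha\ln(w_a^k/w_a^{k-1})$ is a subgradient of $h_a$ at $w_a^k$, and

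$$(u_a-w_a^k)\ln(w_a^k/w_a^{k-1})=H(u_a,w_a^{k-1})-H(u_a,w_a^k)-H(w_a^k,w_a^{k-1}).$$

Adding the subgradient inequalities over $a$ and $k$ gives

$$\sum_k\big(h(w^k)-h(u)+p^k\cdot(w^k-u)\big)+\alpha\mathcal H\le\alpha H(u,w^0). \tag{8}$$

Here $p^k=-B^\top(y^k-\Delta^k+\Delta^{k-1})+|B|^\top q^{k-1}$. Since $\Delta^0=q^0=0$ and $w^{T+1}=u$, shifting indices shows that

$$\sum_kp^k\cdot(w^k-u)=\sum_k\Big(y^k\cdot\big(\sigma(w^k)-\sigma(u)\big)-\Delta^k\cdot B(w^{k+1}-w^k)+q^k\cdot|B|(w^{k+1}-u)\Big).$$

Also $\sum_kq_i^k=\frac12(y_i^T)^2\le\frac12$, so $\sum_kq^k\cdot|B|u\le\|u\|_1$. Substituting these facts and (7) into (8), we obtain

$$\sum_k\big(h(w^k)-h(u)-y^k\cdot\sigma(u)\big)+Q^T\cdot y^T+\mathcal E+\alpha\mathcal H\le X+\alpha H(u,w^0)+\|u\|_1+\tfrac12(V+W), \tag{9}$$

where

$$X:=\sum_k\Big(\Delta^k\cdot B(w^{k+1}-w^k)-q^k\cdot|B|(w^{k+1}-w^{k-1})\Big).$$

To bound $X$ we use two inequalities, valid for $v'\ge0$, $v>0$ and $0\le\gamma\le2$:

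$$(\sqrt{v'}-\sqrt v)^2\le H(v',v),\qquad \gamma|v'-v|\le\tfrac1{12}v\gamma^2+14(\sqrt{v'}-\sqrt v)^2. \tag{10}$$

The first follows from $\ln\xi\ge1-1/\xi$ with $\xi=\sqrt{v'/v}$, and is an equality if $v'=0$. For the second, put $r=|\sqrt{v'}-\sqrt v|$. Then $|v'-v|\le2r\sqrt v+r^2$ and $2\gamma r\sqrt v\le v\gamma^2/12+12r^2$.

Fix $k$, a residual arc $a$, and an end $i$ of $a$. With $\gamma=|\Delta_i^k|$ we have $|q_i^k|\le\gamma\le2$. By (10), the corresponding terms of $X$ add up to at most

$$\gamma\big(2|w_a^{k+1}-w_a^{k-1}|+|w_a^k-w_a^{k-1}|\big)\le\tfrac14w_a^{k-1}\gamma^2+14\big(5H(w_a^k,w_a^{k-1})+4H(w_a^{k+1},w_a^k)\big).$$

Each arc has two ends, so $X\le\mathcal E+252\,\mathcal H$.

Since $\pm1\in Y$, we have $Q_i^Ty_i^T\ge|Q_i^T|-\frac12M_i^T$. The first part of (10) gives $w_a^T\le2u_a+2H(u_a,w_a^T)$. Hence

$$Q^T\cdot y^T\ge\|Q^T\|_1-2\|u\|_1-2\mathcal H.$$

Insert both estimates into (9), and use $\alpha\ge254$, $Q^T=T\sigma(\bar w)$ and the convexity of $h$:

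$$T\big(h(\bar w)+\|\sigma(\bar w)\|_1-h(u)-\bar y\cdot\sigma(u)\big)\le\alpha H(u,w^0)+3\|u\|_1+\tfrac12(V+W). \tag{11}$$

Because $u_a/w_a^0\le4m$, we have $H(u,w^0)\le(\ln(4m)-1)\|u\|_1+V$. The right side of (11) is thus at most $\alpha\ln(4m)(\|u\|_1+V+W)$.

It remains to return to the original variables. Convexity gives

$$f_e(\bar x_e)+f_e(c_e)\le f_e(c_e+\bar w_{e^+})+f_e(c_e-\bar w_{e^-}),$$

since the arguments on the left lie between those on the right and have the same sum. Therefore

$$R\big(h(\bar w)+\|\sigma(\bar w)\|_1\big)\ge F(\bar x)-L(c,\pi)+\theta W,$$

while directly from the definitions

$$R\big(h(u)+\bar y\cdot\sigma(u)\big)=L(z,\bar\pi)-L(c,\pi)+\theta\|z-c\|_1.$$

Multiply (11) by $R/T$. As $R/\kappa=56\ell K$, the choice of $T$ gives $R\alpha\ln(4m)/T\le\kappa$, and (6) follows. ∎

Call a pair $(x,\pi')$ *$(\lambda,G)$-stable* if $x\in\operatorname{dom}f$, $\|\pi'-\pi\|_\infty\le R$, and

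$$F(x)\le L(z,\pi')+\lambda\|z-x\|_1+G\qquad\text{for all } z\in\operatorname{dom}f. \tag{12}$$

The next lemma says that a stage halves $G$ while raising $\lambda$ only slightly.

LEMMA 3.2. *If $(c,\pi')$ is $(\theta-10\kappa,\,8\kappa V)$-stable for some $\pi'$, then $(\bar x,\bar\pi)$ is $(\theta+4\kappa,\,4\kappa V)$-stable.*

*Proof.* Use (6) with $z=c$, and then the hypothesis with $z=\bar x$. Since $\theta\ge10\kappa$,

$$F(\bar x)+\theta W\le F(c)+\kappa(V+W)\le F(\bar x)+(\theta-10\kappa)W+8\kappa V+\kappa(V+W).$$

Hence $W\le V$.

If $\|z-\bar x\|_1\le V$, then $\|z-c\|_1\le\|z-\bar x\|_1+W\le2V$, and (6) gives

$$F(\bar x)\le L(z,\bar\pi)+\theta\|z-\bar x\|_1+4\kappa V. \tag{13}$$

If $\|z-\bar x\|_1>V$, put $\mu=V/\|z-\bar x\|_1$ and apply (13) to $\bar x+\mu(z-\bar x)$. By convexity and $L(\bar x,\bar\pi)\le F(\bar x)$,

$$F(\bar x)\le\mu L(z,\bar\pi)+(1-\mu)F(\bar x)+(\theta+4\kappa)V.$$

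That is, $F(\bar x)\le L(z,\bar\pi)+(\theta+4\kappa)\|z-\bar x\|_1$. The required inequality holds in both cases. ∎

LEMMA 3.3. *Suppose that $\|\pi\|_\infty\le2\ell\epsilon_0$ and that some $x^\circ$ with $s(x^\circ)=0$ satisfies $2\tau$-CS with $\pi$. Then the projected flow $x'$ of **Step 5** satisfies $\|s(x')\|_1\le\delta/P$.*

*Proof.* Let $c$ be the flow chosen in **Step 1**. It satisfies CS with $\pi$, so it minimizes $L(\cdot,\pi)$. As $|t_e(\pi)|+2\tau\le5\ell\epsilon_0$, (3) and (4) give $|c_e-x_e^\circ|\le U$, and so $\|s(c)\|_1\le2mU$. Thus $(c,\pi)$ is $(0,2mUR)$-stable, which is the hypothesis of Lemma 3.2 for the first stage.

The conclusion of that lemma for one stage is its hypothesis for the next. The pair $(\bar x,\bar\pi)$ of the last stage is therefore $(\tau/2,G)$-stable with $G=2^{1-K}mUR$.

If the projection increases the flow on $e$, then $t_e(\bar\pi)-\tau\in\partial f_e(x_e')$. If it decreases that flow, then $t_e(\bar\pi)+\tau\in\partial f_e(x_e')$. Hence

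$$L(x',\bar\pi)\le L(\bar x,\bar\pi)-\tau\|x'-\bar x\|_1.$$

Put $\phi(x):=R\|s(x)\|_1-(\bar\pi-\pi)\cdot s(x)\ge0$. Taking $z=x'$ in (12) gives $\phi(\bar x)+\frac\tau2\|x'-\bar x\|_1\le G$. Since $\|s(x')-s(\bar x)\|_1\le2\|x'-\bar x\|_1$, it follows that

$$\phi(x')\le\phi(\bar x)+4R\|x'-\bar x\|_1\le 8RG/\tau. \tag{14}$$

A lower bound on $\phi(x')$ comes from the path argument customary in cost scaling (Goldberg & Tarjan 1990). Decompose $x^\circ-x'$ conformally into cycles and simple paths. The paths lead from nodes with $s_i(x')>0$ to nodes with $s_i(x')<0$, and their values add up to $\frac12\|s(x')\|_1$. On a forward arc of such a path,

$$g_e^-(t_e(\bar\pi)-\tau)\le x_e'<x_e^\circ\le g_e^+(t_e(\pi)+2\tau),$$

so $t_e(\bar\pi-\pi)\le3\tau$ by (2). On a backward arc, $-t_e(\bar\pi-\pi)\le3\tau$ in the same way. Thus $\bar\pi-\pi$ drops by at most $3\ell\tau$ along each path, and

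$$\phi(x')\ge\big(R-\tfrac32\ell\tau\big)\|s(x')\|_1=\tfrac R4\|s(x')\|_1.$$

Together with (14), this gives $\|s(x')\|_1\le32G/\tau=128\,\ell mU2^{-K}\le\delta/P$. ∎

To include a partition, let $\mathcal A_1$ be any set of arcs with strictly convex costs. Their conjugates are continuously differentiable, so there is an $\eta>0$ such that

$$|g_e'(t)-g_e'(t')|\le\frac{\delta}{4m}\qquad\text{for } e\in\mathcal A_1,\quad |t|,|t'|\le5\ell\epsilon_0,\quad |t-t'|\le\eta. \tag{15}$$

If these costs are strongly convex with modulus $d$, then $\eta=d\delta/(4m)$ will do.

THEOREM 3.4. *Let Assumptions 1.1 and 1.2 hold, and let $0<\epsilon<\epsilon_0$ and $0<\delta\le U$. Then **Algorithm 1** stops after $PKT=O(\ell PK^2\log n)$ rounds, using messages of $O(\log(nK))$ bits. Its final pair satisfies $\epsilon$-CS on every arc, and $\|s(x)\|_1\le\delta$ for the original supplies.*

*Furthermore, suppose that $\eta$ satisfies (15), that the algorithm is run with $\min\{\epsilon,\eta\}$ and $\delta/2$ in place of $\epsilon$ and $\delta$, and that $x_e$ is finally reset to $g_e'(t_e(\pi))$ on $\mathcal A_1$. The resulting pair satisfies CS on $\mathcal A_1$, $\epsilon$-CS on all other arcs, and $\|s(x)\|_1\le\delta$.*

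*Proof.* Phase $p$ changes each price by at most $2\ell\epsilon_02^{-p}$, so $\|\pi\|_\infty\le2\ell\epsilon_0$ throughout. Assumption 1.2 supplies the flow $x^\circ$ of Lemma 3.3 for the first phase. Each phase ends with a flow that satisfies $\tau$-CS and is feasible for the updated supplies, and this flow serves as $x^\circ$ for the next phase. So Lemma 3.3 applies to all phases.

The final surplus for the original supplies is the sum of the $P$ vectors set aside in **Step 5**, and hence has norm at most $\delta$. The final tolerance is $\epsilon_02^{-P}\le\epsilon$. Rounds and message lengths were counted in Section 2.

For the second part, (3) and (15) show that the reset changes each flow by at most $\delta/(4m)$. It therefore adds at most $\delta/2$ to $\|s(x)\|_1$. ∎

The second part produces an admissible starting pair for the method of De Leone et al. (1995), which never increases $\|s(x)\|_1$. Under their hypotheses one may therefore continue with that method. Their convergence conclusion is retained, and the surplus stays at most $\delta$ from the round given by Theorem 3.4 onward.

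**4. Computational considerations.** A round requires $O(m)$ arithmetic operations and $O(m)$ minimizations in one variable. For a linear arc, $h_a$ has a constant slope $h_a'$ on an interval $[0,r_a]$, and the minimizer is

$$w_a^k=\min\big\{r_a,\ w_a^{k-1}\exp\big(-(h_a'+p_a^k)/\alpha\big)\big\}.$$

For quadratic costs $\frac12d_ex_e^2+c_ex_e$ with capacities, any set of arcs with $d_e>0$ may serve as $\mathcal A_1$. The smallest coefficient in that set enters only through the logarithm in $P$.

We now show how integer data allow the last surplus to be removed. In this section the nodes have distinct names of $O(\log n)$ bits. The rounding scheme is that of Cohen (1995), and the symmetry breaking is from Awerbuch, Goldberg, Luby & Plotkin (1989).

LEMMA 4.1. *Let $b$ be integral with $\sum_ib_i=0$, and let $\|s(x)\|_1\le1/(2n)$. An integral $x'$ with $s(x')=0$ and $\lfloor x_e\rfloor\le x_e'\le\lceil x_e\rceil$ for all $e$ can be found deterministically in $O(n\log^2n)$ rounds, with messages of $O(\log n)$ bits.*

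*Proof.* Round each flow down to a multiple of $2^{-\beta}$, where $\beta=\lceil\log_2(4mn)\rceil$. Now $\|s\|_1\le1/n$. In $O(n)$ rounds, build a spanning tree, add an artificial copy of each tree arc, and route the surplus over these copies. Orient the copies so that their flows are nonnegative. Each carries at most $1/(2n)$, so the total artificial flow is less than $1$.

For $j=\beta,\dots,1$, consider the arcs whose flow is an odd multiple of $2^{-j}$. Every node meets an even number of them, so pairing them at each node divides them into closed trails. Push $2^{-j}$ around each trail, in a direction that does not increase the total artificial flow. All flows become multiples of $2^{1-j}$, and no flow crosses an integer. At the end the artificial flows are nonnegative integers with sum less than $1$, so they vanish.

It remains to choose the directions in $O(n\log n)$ rounds for each $j$. View a trail as a ring whose processors are the arc pairs, with distinct names of $O(\log n)$ bits. Initially all processors are marked. For each bit position in turn, marked processors with bit $0$ send a signal to distance $n-1$ along the ring, and those with bit $1$ that receive a signal lose their mark.

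This takes $O(n\log n)$ rounds. Afterwards distinct marks on a ring are at least $n$ apart. The distance from a processor to the nearest mark grows by less than $n$ per bit, so the segments between consecutive marks have length $O(n\log n)$. Tokens sent along each segment count its artificial arcs, with signs.

On a ring with one mark, the marked processor can now choose the direction. The other rings have at most $(m+n)/n\le n$ segments altogether. Their ends and counts are broadcast over the tree in $O(n)$ rounds by pipelining. All nodes then compute the same directions, and tokens carry these along the segments. ∎

THEOREM 4.2. *Let (1) be feasible, with $b$ integral, and let $U,C\ge1$, $\Lambda\ge0$ and $0<\epsilon\le1$ be given. Suppose that each $f_e$ is convex and $C$-Lipschitz on its domain, a closed interval with integer endpoints and length at most $U$. Suppose also that $f_e$ has a $\Lambda$-Lipschitz derivative between any two consecutive integers of its domain. Put $Z=n+U+C+\Lambda+1/\epsilon$.*

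*Then a pair with $s(x)=0$ that satisfies $\epsilon$-CS can be found deterministically in $O(n\log n\log^3Z)$ rounds, with messages of $O(\log n+\log\log Z)$ bits. If $\Lambda=0$, all slopes are integers and $\epsilon<1/n$, the flow is integral and optimal.*

*Proof.* Let $N=\max\{1,\lceil2\Lambda/\epsilon\rceil\}$. Run **Algorithm 1** with $\epsilon_0=C$, tolerance $\epsilon/2$ and $\delta=1/(2nN)$. Both $P$ and $K$ are $O(\log Z)$. Apply Lemma 4.1 to $Nx$ and $Nb$, and divide the result by $N$ to get a feasible $x'$.

If $x_e'\ne x_e$, then $x_e$ is not an integer, $|x_e'-x_e|\le1/N$, and both flows lie in one closed interval between consecutive integers. So $f_e$ has a subgradient at $x_e'$ within $\Lambda/N\le\epsilon/2$ of $f_e'(x_e)$. Thus $\epsilon$-CS holds.

In the last case $N=1$, so $x'$ is integral. The marginal cost of any simple cycle along which flow can be pushed is an integer. By $\epsilon$-CS it is at least $-n\epsilon>-1$, hence nonnegative. Therefore $x'$ is optimal. ∎

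The first conclusion covers mixed linear and quadratic costs with integer supplies and finite integer capacities.

**5. Comparison with other methods.** One example shows both that the factor $n$ is necessary and that $\epsilon$-relaxation does not achieve it. Take the path with arcs $(i,i+1)$, $1\le i<n$, and costs $f_e(x)=|x|$ on $[-2,2]$. Let $b_1=-b_n=\pm1$, with all other supplies zero, and let $\epsilon=\delta=\frac12$.

LEMMA 5.1. *Any method in which the ends of an arc determine its flow needs at least $\lfloor n/2\rfloor-1$ rounds to guarantee $\|s(x)\|_1\le\delta$ for both signs. For $b_1=1$, Algorithm 1 of De Leone et al. (1995), started at $x=0$ and $\pi=0$, needs at least $n(n-1)/12$ iterations to do so, and no two of them can be concurrent.*

*Proof.* If $\|s(x)\|_1\le\frac12$, the flow on the middle arc has the sign of $b_1$. In fewer than $\lfloor n/2\rfloor-1$ rounds, no information from node $1$ or node $n$ reaches either end of that arc. This proves the first claim.

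For the second, $\mathcal A_1$ must be empty and all breakpoints are integers, so all pushes are integral. Until termination, one node has surplus $1$, node $n$ has surplus $-1$, and the others have none. Thus only one node is eligible at a time.

Between iterations every flow is $0$ or $1$, so $\epsilon$-CS gives $|t_e(\pi)|\le\frac32$. An iteration changes only one price, and therefore raises it by at most $3$. At termination every flow is $1$, so every tension is at least $\frac12$, while $\pi_n=0$. Hence $\sum_i\pi_i\ge n(n-1)/4$, and the claim follows. ∎

On this example Theorem 3.4 gives $O(n\log^3n)$ rounds. Table 1 compares the general bounds.

TABLE 1

*Rounds when the data and the reciprocals of the tolerances are bounded by a polynomial in $n$*

| Method | Costs | Output | Rounds |
|---|---|---|---|
| $\epsilon$-relaxation | convex | feasible, $\epsilon$-CS | $\Omega(n^2)$ in the worst case |
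| de Vos (2023), randomized | linear, integer data | optimal | $n^{1/2+o(1)}(\sqrt n+D)$ |
| Theorem 3.4 | convex | surplus $\le\delta$, $\epsilon$-CS | $O(\ell\log^4n)$ |
| Theorem 4.2 | linear-quadratic, integer supplies and capacities | feasible, $\epsilon$-CS | $O(n\log^4n)$ |
| Theorem 4.2 | convex piecewise linear, integer data | optimal | $O(n\log^4n)$ |

The gain over the interior point bound is a power of $n$ once $D\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$. Other methods can be faster on special networks. For example, costs with $O(\log n)$-bit descriptions can be gathered at one node in $O(m)$ rounds, and de Vos (2023) gives smaller bounds for some graph classes. On the other hand, $\ell$ may be far below $n$: a transportation problem with $k$ sources has no simple path longer than $2k$.

No improvement in sequential time is claimed. There the centralized methods of Chen et al. (2022) and Wice (2026) are faster for the costs they cover.

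**6. An asynchronous version of the algorithm.** **Algorithm 1** uses no global sums and no termination tests, so it needs no common clock. Following Awerbuch (1985), number the rounds consecutively, and let a node perform its next round as soon as it holds the preceding message from each neighbor. Suppose that the messages on each arc arrive in order after finite delays, and that every node is examined repeatedly. Each computation then has the same inputs as before, so the output is unchanged.

Call a time interval a *period* if, within it, every node receives all messages sent to it before the interval began and is then examined. By induction, all nodes have completed $k$ rounds after $k$ periods. Theorem 3.4 therefore holds with periods in place of rounds. In particular, on a single processor it bounds the number of sweeps through the nodes, whatever order each sweep uses.

**7. Conclusions.** Under Assumptions 1.1 and 1.2, local exchanges of prices attain $\epsilon$-complementary slackness with total surplus at most $\delta$ in a number of rounds that is linear in $n$, up to logarithms of the size, the data and the tolerances. Apart from those logarithms, this dependence on $n$ is the best possible. For the problems of Theorem 4.2, exact feasibility is reached within a bound of the same form. Whether this can be done for arbitrary real data, without dependence on $U$, is not settled here. The constants have not been optimized, and the method has not been tested numerically.

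## REFERENCES

Awerbuch, B. (1985), 'Complexity of network synchronization', *Journal of the ACM* **32**, 804–823.

Awerbuch, B., A.V. Goldberg, M. Luby & S.A. Plotkin (1989), Network decomposition and locality in distributed computation, *in* 'Proceedings of FOCS 1989'.

Bertsekas, D.P. & J. Eckstein (1988), 'Dual coordinate step methods for linear network flow problems', *Mathematical Programming* **42**, 203–243.

Bertsekas, D.P., L.C. Polymenakos & P. Tseng (1997), 'An $\epsilon$-relaxation method for separable convex cost network flow problems', *SIAM Journal on Optimization* **7**, 853–870.

Chambolle, A. & T. Pock (2011), 'A first-order primal-dual algorithm for convex problems with applications to imaging', *Journal of Mathematical Imaging and Vision* **40**, 120–145.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg & S. Sachdeva (2022), 'Maximum flow and minimum-cost flow in almost-linear time', arXiv:2203.00671.

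Cohen, E. (1995), 'Approximate max-flow on small depth networks', *SIAM Journal on Computing* **24**, 579–597.

Cole, R., C. Hertrich, Y. Tao & L.A. Végh (2024), A first order method for linear programming parameterized by circuit imbalance, *in* 'Proceedings of IPCO 2024'.

De Leone, R., R.R. Meyer & A. Zakarian (1995), An $\epsilon$-relaxation algorithm for convex network flow problems, Technical report, Computer Sciences Department, University of Wisconsin–Madison.

de Vos, T. (2023), Minimum cost flow in the CONGEST model, *in* 'Proceedings of SIROCCO 2023'.

Goldberg, A.V. & R.E. Tarjan (1990), 'Finding minimum-cost circulations by successive approximation', *Mathematics of Operations Research* **15**, 430–466.

Jambulapati, A., A. Sidford & K. Tian (2019), A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport, *in* 'Proceedings of NeurIPS 2019'.

Jambulapati, A. & K. Tian (2023), Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, *in* 'Proceedings of NeurIPS 2023'.

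Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press.

Sherman, J. (2017a), Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *in* 'Proceedings of STOC 2017'.

Sherman, J. (2017b), Generalized preconditioning and undirected minimum-cost flow, *in* 'Proceedings of SODA 2017'.

Wice, A. (2026), 'Maximum flow and minimum-cost flow in near-linear time', arXiv:2612.21496.
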